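\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{Learning the real roots of a polynomial with one hidden layer:\\
the sharp rate across all bifurcations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The general polynomial equation of degree $n$ is a basic test problem for learning bifurcations with neural networks. It has $n$ parameters and its roots are only H\"older continuous of order $1/n$, so estimates based on smoothness give convergence orders that tend to zero as $n$ grows. In this paper, we show that the true order never falls below $1/2$. A ReLU network with one hidden layer of $N$ neurons approximates all real roots with error $N^{-n/(2n-2)}$, up to a logarithmic factor, uniformly on a box of coefficients that includes all folds, cusps and higher singularities. For the virtual roots, which extend the real roots continuously to the whole box, this order is optimal among networks with any continuous activation function and unrestricted weights. No other bounded extension of the largest real root has order above $1/2+O(n^{-1/3})$. The same network locates the bifurcation set at the same rate, without a nondegeneracy assumption.
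\end{abstract}

\noindent\textbf{Keywords:} neural networks $\cdot$ bifurcations $\cdot$ virtual roots $\cdot$ ridge functions

\section{Introduction}
The steady states of a nonlinear model are functions of its parameters, and these functions lose their smoothness at bifurcations. The standard local model for the merging of $n$ solutions along one direction is
\begin{equation}\label{poly}
F(x,p)=x^n+p_{n-1}x^{n-1}+\cdots+p_0=0,\qquad p\in\R^n,\quad n\ge2 .
\end{equation}
It gives the fold for $n=2$, the cusp for $n=3$ and the swallowtail for $n=4$. Increasing $n$ makes the parameter space larger and the solutions rougher at the same time.

Neural networks have been used to explore such parameter spaces. Bernal et al.\ \cite{Bernal} learn the real discriminant locus by classification. Hao and Zheng \cite{HZ} introduce equation-driven neural networks (EDNNs), which fit a solution branch and then search the fitted branch for singular points. They test the method on \eqref{poly} with one hidden layer. Their approximation theorem, based on \cite{SYZ}, concerns networks of depth at least $29$ and uses only the modulus of continuity. For \eqref{poly}, at width $N$ and fixed depth, it gives no better than $N^{-2/n^2}$, up to a logarithm. This leaves a question: \emph{how wide must one hidden layer be to follow the roots of \eqref{poly} through all their bifurcations?}

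The general theory of shallow networks does not answer it. Sobolev smoothness $s$ gives the order $s/n$ \cite{MSX}, and a square-root branch is not in $H^1$. Orders above $1/2$ are known for Barron-type classes and ReLU variation spaces \cite{Barron,SX,Siegel} and for critical Besov classes \cite{Wang}, but these consist of Lipschitz functions. For bounded mixtures of half-space indicators in $\R^n$, the uniform order is $\frac12+\frac1{2n}$ \cite{MaSX}. Constructions that emulate root-finding algorithms \cite{Jerabek,Kratsios} use several layers. We know of no earlier rate for \eqref{poly} with one hidden layer whose order stays away from zero.

We prove that the order is
\[
\gamma=\frac{n}{2n-2}=\frac12+\frac1{2(n-1)} .
\]
More precisely, width $\varepsilon^{-2+2/n}$ is necessary, and up to logarithms sufficient, to approximate the virtual roots of Gonzalez-Vega, Lombardi and Mah\'e \cite{GLM} within $\varepsilon$. The constants depend on $n$, and the results concern approximation, not training.

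The upper bound has three steps. The Budan--Fourier theorem writes a root as an integral of indicators of orthants. An orthant with a small margin is nearly a mixture of half-spaces of polylogarithmic mass. Finally, the resulting density is built from semialgebraic functions, which lets us sample only the $n-1$ direction variables and not the bias. We sample by discrepancy theory, as was done for networks in \cite{MaSX,Siegel}. The lower bound starts from the classical fact that a homogeneous polynomial vanishing on the directions gives a differential operator annihilating the ridge functions \cite{VK}. Related dimension counts and Fourier arguments appear in \cite{Maiorov,KLM,ES}.

Section 2 describes the virtual roots and the algorithm. Section 3 contains the upper and lower bounds and the estimate for the bifurcation set. Section 4 treats examples, and Section 5 concludes.

\section{Virtual roots and the learning algorithm}
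Fix $E=[-R,R]^n$ and $T=R+1$. Constants $C,c_0>0$ may depend on $n$, $R$ and other fixed data, but never on $N$. Let $H=1_{(0,\infty)}$. A one-hidden-layer network of width $N$ is a map
\[
u_N(p)=a_0+\sum_{i=1}^N a_i\,\sigma(w^i\cdot p-b_i),
\]
where the $a_i$ may be vectors. For continuous $\sigma$, each component belongs to the set $\mathcal R_N$ of sums $\sum_{i\le N}g_i(w^i\cdot p)$ with unit vectors $w^i$ and arbitrary continuous $g_i:\R\to\R$.

The Taylor coefficients $q_j(c,p)=\partial_x^jF(c,p)/j!$ are affine in $p$, and $q_n=1$. Let $V(c,p)$ be the number of sign changes in $(q_0,\dots,q_n)$. By the Budan--Fourier theorem \cite[Theorem 2.35]{BPR}, $V(\cdot,p)$ is a nonincreasing step function going from $n$ to $0$, and at each real root it drops by at least the multiplicity. The \emph{virtual roots}
\[
\rho_1(p)\le\dots\le\rho_n(p)
\]
are its jump points, repeated according to the size of the jump. Thus \emph{every real root is a virtual root}, and if all roots are real, the $\rho_k$ are the roots in increasing order. By \cite{CLLR} this agrees with the definition in \cite{GLM}, where $\rho_k$ minimizes $|F|$ between consecutive virtual roots of $F_x$. So a branch that disappears at a fold is continued by minimizing the residual, which makes $\rho=(\rho_1,\dots,\rho_n)$ a natural target for an EDNN.

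For $p\in E$, the zeros of $F$ and of its derivatives have modulus less than $T$. Hence
\[
\rho_k(p)=-T+\int_{-T}^T1\{V(c,p)\ge n-k+1\}\,dc .
\]
For each $p$, all $q_j(c,p)$ are nonzero except at finitely many $c$. So $\rho_k+T$ is a sum of some of the $2^n$ functions
\begin{equation}\label{Is}
I_s(p)=\int_{-T}^T\prod_{j=0}^{n-1}H\big(s_jq_j(c,p)\big)\,dc,\qquad s\in\{\pm1\}^n ,
\end{equation}
and it is continuous by dominated convergence.

We also need coordinates dual to the $q_j$. For $w=(w_0,\dots,w_{n-1})$ put $w_n=0$ and
\[
m_j(c,w)=\sum_{i=0}^j\binom ji(-c)^{j-i}w_i,\qquad 0\le j\le n .
\]
The linear functional $x^i\mapsto w_i$ sends $(x-c)^j$ to $m_j$. Applying it to $F=\sum_jq_j(x-c)^j$ and to $\partial_c(x-c)^j$ gives
\begin{equation}\label{dual}
w\cdot p=\sum_{j=0}^{n-1}m_jq_j+m_n,\qquad \partial_cm_j=-j\,m_{j-1}.
\end{equation}

The bifurcation set $\Sigma\subset\R^n$ consists of the $p$ for which $F$ has a multiple real root. For a network with outputs $u_{N,1},\dots,u_{N,n}$ and a fixed $\lambda>0$, we minimize the bifurcation loss of \cite{HZ} over the outputs:
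\begin{equation}\label{f2}
f_2(p)=\min_{k}\Big\{F_x(u_{N,k}(p),p)^2+\frac\lambda2F(u_{N,k}(p),p)^2\Big\}.
\end{equation}

\begin{algorithm}[H]
\caption{The two-step method of \cite{HZ}, applied to all branches at once.}\label{alg}
\KwIn{a width $N$ and a tolerance $\eta$.}
Fit a one-hidden-layer network $u_N:E\to\R^n$ to $\rho$\;
Return $\Sigma_N=\{p\in E: f_2(p)\le\eta^2\}$\;
\end{algorithm}

\section{Convergence Analysis}
We first construct the network, then show that its order cannot be improved, and last estimate $\Sigma_N$.

\subsection{The upper bound}
Call a semialgebraic set \emph{tame} if the number and the degrees of its defining polynomials are bounded in terms of $n$ alone. The coefficients are arbitrary and may depend on $N$. A function is tame if its graph is. By quantifier elimination and cylindrical decomposition \cite{BPR}, first-order definitions of bounded length preserve tameness, and a bounded tame subset of $\R^{n-1}\times\R$ is, up to a null set, a disjoint union of at most $C$ \emph{bands}
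\[
\{(w,t):w\in W,\ \alpha(w)<t<\beta(w)\},\qquad W,\alpha,\beta\text{ tame},\quad \alpha<\beta .
\]
In this subsection $w_0=1$, so that $w$ ranges over $\R^{n-1}$ and $w\cdot p=p_0+\sum_{j\ge1}w_jp_j$.

Any $m$ tame sets divide $\R^{n-1}$ into $O(m^{n-1})$ classes. The dual shatter function bound of Matou\v sek, Welzl and Wernisch \cite{MWW} (see also \cite[Chapter 5]{Mat}) therefore takes the following form.

\begin{lemma}\label{mww}
Let $\mu$ be an absolutely continuous probability measure on $W\subset\R^{n-1}$. For every $K\ge1$ there are $w^1,\dots,w^K\in W$ such that all tame sets $S$ satisfy
\[
\big|\mu(S)-K^{-1}\#\{i:w^i\in S\}\big|\le CK^{-\gamma}\log(2K).
\]
\end{lemma}

The cited bound is stated for finite ground sets, to which $\mu$ is reduced by taking a large Vapnik--Chervonenkis sample. For $n=2$ one can simply take quantiles.

The next lemma turns this into a network. Convolutions act on the last variable.

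\begin{lemma}\label{sample}
Let $N\ge2$ and fix $B$. Let $a\ge0$ on $\R^{n-1}\times\R$ and $\kappa\ge0$ on $\R$ be tame functions of bounded support whose nonzero values lie in $[N^{-B},N^B]$. Then
\[
u(p)=\iint(\kappa*a)(w,t)\,H(w\cdot p-t)\,dt\,dw
\]
is approximated uniformly on $\R^n$, within $C\|a\|_1\|\kappa\|_1N^{-\gamma}\log^4N$, by a one-hidden-layer ReLU network of width at most $CN\log^5N$.
\end{lemma}

\begin{proof}
A \emph{block} is the indicator of a band times a measurable function $h(w)\ge0$. Its \emph{mass} is its integral. We first split $\kappa*a$ into blocks.

Where $2^e\le a<2^{e+1}$, write $a=\sum_{l\ge0}2^{e-l}\epsilon_l$ with binary digits $\epsilon_l$. There are at most $C\log N$ values of $e$. For fixed $e$ and $l$, the values of $a$ with $\epsilon_l=1$ form at most $2^l$ intervals, and each interval has a tame preimage. So $a$ is a sum of blocks arranged in levels $l\ge0$, where level $l$ has at most $C2^l\log N$ blocks of total mass at most $2^{-l}\|a\|_1$. The same holds for $\kappa$, with intervals in place of bands.

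The convolution of a block of $a$ with a block of $\kappa$ is $h(w)\theta(w,t)$, where $\theta$ is tame and the graph of $\theta(w,\cdot)$ is a trapezoid of height one. Expand $\theta=\sum_{l\ge1}2^{-l}\epsilon_l$ in binary. The area of such a trapezoid is at least half its base. Hence the $l$-th digit gives at most $C2^l$ blocks of total mass at most $2^{1-l}\|h\theta\|_1$. Add the three levels and put $M=\|a\|_1\|\kappa\|_1$. Then $\kappa*a$ is a sum of blocks, where level $l$ has
\begin{equation}\label{levels}
\text{at most }C(l+1)^22^l\log^2N\text{ blocks, of total mass at most }C(l+1)^22^{-l}M .
\end{equation}

A block of mass $M'>0$ contributes $M'\int r_w(p)\,d\mu(w)$ to $u(p)$. Here $\mu$ is the probability measure on $W$ with density $h(\beta-\alpha)/M'$, and
\[
r_w(p)=\frac{(w\cdot p-\alpha(w))_+-(w\cdot p-\beta(w))_+}{\beta(w)-\alpha(w)}
=\int_0^1H\big(w\cdot p-(1-y)\alpha(w)-y\beta(w)\big)\,dy .
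\]
For fixed $p$ and $y$, the last integrand is the indicator of a tame set of $w$. By Lemma~\ref{mww}, the network $M'K^{-1}\sum_ir_{w^i}$ of width $2K$ approximates this contribution uniformly within $CM'K^{-\gamma}\log(2K)$.

Take $K=\lceil N2^{-l}\rceil$ at the levels with $2^l\le N$, and discard the other levels. By \eqref{levels} the width is at most $CN\log^5N$. Since $\gamma\le1$, the error is at most
\[
CM\sum_{2^l\le N}(l+1)^22^{-l}(N2^{-l})^{-\gamma}\log N+CM\frac{\log^2N}{N}\le CMN^{-\gamma}\log^4N .\qedhere
\]
\]
\end{proof}

We now represent the orthants in \eqref{Is}. Fix $s\in\{\pm1\}^n$ and $A\ge1$ with $|q_j|\le A$ on $[-T,T]\times E$. Put $\Lambda=N^{n+1}$, $L=\Lambda^8$ and
\begin{gather*}
\psi_0(t)=\log(\Lambda-it)-\log(\Lambda^{-1}-it),\qquad
\psi(t)=\frac{\psi_0(t+2A)+s_0\psi_0(t)}\pi,\\
\nu_{\pm1}(m)=\frac L2\,1\{L^{-1}\le m\le 2L^{-1}\}\pm\frac{1\{L^{-1}\le|m|\le L\}}{2\pi i\,m}.
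\end{gather*}

\begin{lemma}\label{orthant}
The function
\[
J(q)=\im\int_{\R^{n-1}}\psi\Big(q_0+\sum_{j=1}^{n-1}m_jq_j\Big)\prod_{j=1}^{n-1}\nu_{s_j}(m_j)\,dm
\]
satisfies $|J|\le C\log N$ on $\R^n$. If $N^{-n}\le|q_j|\le A$ for all $j$, then $|J(q)-\prod_{j=0}^{n-1}H(s_jq_j)|\le C/N$.
\end{lemma}

\begin{proof}
Frullani's formula gives $\psi_0(t)=\int_0^\infty e^{i\xi t}\varrho_0(\xi)\,d\xi$ with $\varrho_0(\xi)=(e^{-\xi/\Lambda}-e^{-\Lambda\xi})/\xi$. Here $0\le\varrho_0\le\Lambda e^{-\xi/\Lambda}$ and $\int\varrho_0=2\log\Lambda$. So $\psi$ has the same form with a density $\varrho$ satisfying $|\varrho|\le\varrho_0$, and
\[
J(q)=\im\int_0^\infty e^{i\xi q_0}\prod_{j=1}^{n-1}\check\nu_{s_j}(\xi q_j)\,\varrho(\xi)\,d\xi,\qquad
\check\nu_{\pm1}(y)=\frac L2\int_{1/L}^{2/L}e^{imy}dm\pm\frac1\pi\int_{1/L}^L\frac{\sin my}m\,dm .
\]
The functions $\check\nu_{\pm1}$ are bounded by an absolute constant, which proves the first claim. Moreover,
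\[
|\check\nu_{\pm1}(y)-H(\pm y)|\le C\min\Big\{1,\frac{|y|}L+\frac1{L|y|}\Big\}\le CL^{-1/2}\big(|y|^{1/2}+|y|^{-1/2}\big).
\]
Under the assumption on $q$, replacing each $\check\nu_{s_j}(\xi q_j)$ by $H(s_jq_j)$ therefore changes $J$ by at most $CL^{-1/2}N^{n/2}\Lambda^{5/2}\le C/\Lambda$. What remains is $\im\psi(q_0)\prod_{j\ge1}H(s_jq_j)$. For $N^{-n}\le|t|\le3A$ we have
\[
\im\psi_0(t)=\arctan(\Lambda t)-\arctan(t/\Lambda)=\tfrac\pi2\sgn t+O(1/N),
\]
so $\im\psi(q_0)=H(s_0q_0)+O(1/N)$.
\end{proof}

\begin{theorem}\label{upper}
For every $N\ge2$ there is a one-hidden-layer ReLU network $u_N:\R^n\to\R^n$ of width at most $N$ such that
\[
\max_k\ \sup_{p\in E}|u_{N,k}(p)-\rho_k(p)|\le\varepsilon_N:=CN^{-\frac n{2n-2}}\log^{n+9}N .
\]
In particular, for every $p\in E$, every real root of \eqref{poly} is within $\varepsilon_N$ of an output.
\end{theorem}

\begin{proof}
It suffices to approximate each $I_s$. For $j<n$, $q_j(\cdot,p)$ has degree $n-j$ and leading coefficient at least $1$. So $|q_j(c,p)|<N^{-n}$ forces $c$ to lie within $1/N$ of one of its complex zeros, and such $c$ have measure at most $C/N$. By Lemma~\ref{orthant}, uniformly on $E$,
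\[
I_s(p)=\int_{-T}^TJ(q(c,p))\,dc+O(N^{-1}\log N).
\]

For fixed $c$ substitute $m_j=m_j(c,w)$, $1\le j\le n-1$, with $w_0=m_0=1$. This is an affine change of variables with Jacobian one. By \eqref{dual}, the argument of $\psi$ becomes $w\cdot p-m_n(c,w)$. Next, for fixed $w$ substitute $b=m_n(c,w)$, whose derivative in $c$ is $-nm_{n-1}$. Since $\psi(-\infty)=0$, we obtain
\begin{equation}\label{rep}
\int_{-T}^TJ\,dc=\im\iint a(w,b)\,\psi(w\cdot p-b)\,db\,dw=\im\iint(\psi'*a)(w,t)\,H(w\cdot p-t)\,dt\,dw,
\end{equation}
where
\[
a(w,b)=\sum_{\substack{|c|\le T\\ m_n(c,w)=b}}\frac{\prod_{j=1}^{n-1}\nu_{s_j}(m_j(c,w))}{n\,|m_{n-1}(c,w)|}
\]
and terms with zero numerator are omitted.

This sum has at most $n$ terms, so the real and imaginary parts of $a$ are tame. In each term $|m_{n-1}|\ge1/L$ and $|\nu_{s_j}|\le L$, so $|a|\le L^n$. The support of $a$ lies in a ball of radius $CL$, and
\[
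\|a\|_1\le2T\prod_{j=1}^{n-1}\|\nu_{s_j}\|_1\le C\log^{n-1}N .
\]
The function $\psi'$ is rational of bounded degree. Since $|\psi_0'(t)|\le\min\{\Lambda,|t|^{-1},\Lambda t^{-2}\}$, we have $\|\psi'\|_1\le C\log N$.

Split the real and imaginary parts of $a$ and $\psi'$ into positive and negative parts, and replace all values below $N^{-B}$ by zero. The $L^1$ changes are at most $CN^{-B}L^n$ and $C(\Lambda N^{-B})^{1/2}$, respectively. For a large fixed $B$, the change in \eqref{rep} is thus $O(1/N)$, and Lemma~\ref{sample} applies to each pair of parts. We get a network of width $CN\log^5N$ with error $CN^{-\gamma}\log^{n+4}N$. Replacing $N$ by a small multiple of $N/\log^5N$ completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{upper} also holds for the sigmoid activation, with $\log^{n+11}N$ in place of $\log^{n+9}N$. In each retained block, discard the $w$ with $\beta-\alpha<N^{-B'}$. For a large fixed $B'$ this costs $O(1/N)$, and all weights and biases become at most $N^C$. Now use
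\[
|t|=\mathrm{const}\cdot\int_\R e^{-y}\tanh^2(e^yt)\,dy .
\]
The integrand is $|t|$ times a translate of $e^{-y}\tanh^2e^y$, which is analytic and exponentially decaying in the strip $|\im y|\le\pi/4$. So the trapezoidal rule with $O(\log^2N)$ nodes has error below any prescribed power of $1/N$ on $|t|\le N^C$. Finally, $\tanh^2=1-\tanh'$ is a uniform limit of sigmoid networks of width two, and $t$ is a locally uniform limit of networks of width one.
\end{remark}

\subsection{The lower bounds}
Write $\hat f(w)=\int f(p)e^{-iw\cdot p}dp$, and let $B_r$ be the ball of radius $r$ about the origin. The following lemma constructs a compactly supported test function that annihilates the network exactly, so no bound on the weights is needed.

\begin{lemma}\label{ridge}
Let $d\ge2$, $r>0$, $f\in L^\infty(\R^d)$, and let $U\subset\R^d\setminus\{0\}$ be an open ball. Suppose that for all large $\omega$ the distribution $\hat f$ is a function on $\omega U$, and that
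\[
\hat f(\omega v)=\omega^{-s}e^{-i\omega\phi(v)}\big(\theta A(v)+o(1)\big)\qquad(\omega\to\infty)
\]
uniformly for $v\in U$. Here $\theta\ne0$ is a constant, $A>0$ is continuous, and $\phi$ is real and smooth with $|\nabla\phi|\le r/4$. Then
\[
\|f-g\|_{L^2(B_r)}\ge c_0N^{-\frac{s-d/2}{d-1}}\qquad\text{for all }N\ge1\text{ and }g\in\mathcal R_N .
\]
\end{lemma}

\begin{proof}
Let $\ell=\lceil C_0N^{1/(d-1)}\rceil$ with a large constant $C_0$. The real homogeneous polynomials of degree $\ell$ form a space of dimension $D\ge\ell^{d-1}/(d-1)!$. Give it the $L^2$ inner product of the uniform probability measure on the sphere. By rotation invariance, the squares of any orthonormal basis sum to $D$ on the sphere. Take an orthonormal basis $\{Y_j\}$ of the subspace vanishing at the $N$ directions of $g$, and put $Z=D^{-1}\sum_jY_j^2$. On the sphere, $0\le Z\le1$ and the mean of $Z$ is at least $1-N/D$.

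Define the even trigonometric polynomial
\[
\beta(t)=\sum_{j=\ell}^{2\ell}\binom{2\ell}jy^j(1-y)^{2\ell-j},\qquad y=\sin^2\frac{rt}{16\ell}.
\]
It has exponential type at most $r/4$ and vanishes to order $2\ell$ at $0$. As a binomial tail it lies in $[0,1]$. It is at least $1/2$ when $y\ge1/2$, in particular for $4\pi\ell/r\le t\le12\pi\ell/r$. Let $\mathcal M$ be the Fourier multiplier with the smooth even symbol
\[
P(\xi)=Z(\xi)\cdot|\xi|^{-2\ell}\beta(|\xi|)\in[0,1].
\]
By the Paley--Wiener--Schwartz theorem, $|\xi|^{-2\ell}\beta(|\xi|)$ is the Fourier transform of a distribution supported in $\overline{B_{r/4}}$. So $\mathcal M$ is a contraction on $L^2$ that enlarges supports by at most $r/4$. Summing over the unit lattice cubes $Q$, we get
\begin{equation}\label{L1}
\|\mathcal Mh\|_1\le C\sum_Q\|h\|_{L^2(Q)} .
\end{equation}
Also $\int g\,\mathcal Mh=0$ for every compactly supported $h\in L^2$. Indeed, $\mathcal Mh$ is $Z(\partial)$ applied to a compactly supported distribution. If the $g_i$ are smooth, then $Z(\partial)[g_i(w^i\cdot p)]=Z(w^i)g_i^{(2\ell)}(w^i\cdot p)=0$, and continuous $g_i$ are locally uniform limits of smooth ones.

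Fix a nonzero $\zeta\in C_c^\infty(U)$ with $\zeta\ge0$, supported in some shell $r_0\le|v|\le3r_0$. Put $\omega=4\pi\ell/(rr_0)$ and
\[
h(p)=\omega^d\int\zeta(v)e^{i\omega(\phi(v)-v\cdot p)}dv .
\]
Then $\|h\|_2\le C\omega^{d/2}$, and
\[
\int f\,\mathcal Mh=\omega^{d-s}\int\zeta(v)P(\omega v)\big(\theta A(v)+o(1)\big)dv .
\]
On the support of $\zeta$ we have $P(\omega v)\ge\frac12Z(v/|v|)$, so $\int\zeta(v) P(\omega v)A(v)\,dv\ge\frac12\int\zeta A-CN/D$. Taking $C_0$ large makes $N/D$ small and $\omega$ large. Hence $|\int f\,\mathcal Mh|\ge c_0\omega^{d-s}$, with $c_0$ independent of $C_0$.

For $|p|\ge r/2$ we have $|\nabla\phi-p|\ge|p|/2$, and integration by parts gives $|h(p)|\le C_j\omega^d(\omega|p|)^{-j}$ for every $j$. Put $h_0=h1_{B_{r/2}}$. By \eqref{L1}, $\int f\,\mathcal M(h-h_0)$ decays faster than any power of $\omega$. Since $\mathcal Mh_0$ is supported in $B_r$ and annihilates $g$, for large $C_0$ we conclude that
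\[
\tfrac12c_0\omega^{d-s}\le\Big|\int(f-g)\,\mathcal Mh_0\Big|\le C\omega^{d/2}\|f-g\|_{L^2(B_r)} .
\]
The lemma follows because $\omega\asymp N^{1/(d-1)}$.
\end{proof}

\begin{theorem}\label{lower}
For all $N\ge1$ and $g\in\mathcal R_N$,
\[
\|\rho_n-g\|_{L^2(E)}\ge c_0N^{-\frac n{2n-2}} .
\]
Thus the order in Theorem~\ref{upper} is optimal in $L^q(E)$ for every $2\le q\le\infty$.
\end{theorem}

\begin{proof}
Let $v^*=(1,\dots,1,0)\in\R^n$. Since $m_j(0,v)=v_j$, there are $\tau>0$ and a ball $U$ centered at $v^*$ such that
\[
m_j(c,v)\ge\tfrac12\qquad\text{for }j\le n-2,\ |c|\le2\tau,\ v\in U .
\]
Choose $\chi\in C_c^\infty(-2\tau,2\tau)$ equal to $1$ on $[-\tau,\tau]$, and put
\[
f(p)=\int\chi(c)\prod_{j=0}^{n-1}H(q_j(c,p))\,dc=\int_{\rho_n(p)}^\infty\chi(c)\,dc .
\]
As $\rho_n$ is continuous and $\rho_n(0)=0$, there is $r\in(0,R)$ such that $f+\rho_n$ is constant on $B_r$. It remains to check the hypothesis of Lemma~\ref{ridge} with $d=s=n$.

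By \eqref{dual}, $y=m_{n-1}(c,v)$ is strictly decreasing in $c$ on $[-2\tau,2\tau]$. After shrinking $U$, it has a unique zero $c(v)\in(-\tau,\tau)$, which is smooth in $v$ and satisfies $c(v^*)=0$. Put $\phi(v)=m_n(c(v),v)$. Since $\partial_cm_n=0$ at $c(v)$, we have $\partial\phi/\partial v_i=\binom ni(-c(v))^{n-i}$, which vanishes at $v^*$. Shrink $U$ again so that $|\nabla\phi|\le r/4$.

Insert the factor $\exp(-\epsilon\sum_{j<n}q_j)$ in the first integral for $f$. The resulting integrable functions $f_\epsilon$ converge boundedly to $f$ as $\epsilon\downarrow0$. The map $p\mapsto(q_0,\dots,q_{n-1})$ has Jacobian one, so \eqref{dual} gives
\[
\hat f_\epsilon(w)=\int\chi(c)\,e^{-im_n(c,w)}\prod_{j=0}^{n-1}\big(\epsilon+im_j(c,w)\big)^{-1}dc .
\]
Set $w=\omega v$ with $v\in U$, use $y$ as the variable of integration, and let $\epsilon\downarrow0$. Only the factor $j=n-1$ becomes singular, and the limit is uniform in $v$:
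\[
\hat f(\omega v)=(i\omega)^{-n}e^{-i\omega\phi(v)}\int\frac{b(y,v)\,e^{-i\omega\Phi(y,v)}}{y-i0}\,dy .
\]
Here $\Phi=m_n-\phi$, and $b=\chi(c)\big/\big((n-1)m_{n-2}\prod_{j\le n-2}m_j\big)$ is smooth and compactly supported in $y$, with $b(0,v)>0$.

We have $\Phi(0,v)=0$ and $\partial_y\Phi=ny/((n-1)m_{n-2})$. So $\Phi=t^2$ for a smooth increasing coordinate $t$ that vanishes at $y=0$. By the Sokhotski--Plemelj formula, the last integral equals
\[
i\pi b(0,v)+\mathrm{p.v.}\!\int\tilde b(t,v)e^{-i\omega t^2}\frac{dt}t
=i\pi b(0,v)+\int\frac{\tilde b(t,v)-\tilde b(-t,v)}{2t}\,e^{-i\omega t^2}dt
\]
with $\tilde b$ smooth and compactly supported in $t$. The second term is $O(\omega^{-1/2})$ by stationary phase, uniformly in $v$. Hence Lemma~\ref{ridge} applies with $A(v)=b(0,v)$.
\end{proof}

Theorem~\ref{lower} also measures the error at parameters where $\rho_n$ is not a root. We now show that the limiting order $1/2$ does not come from this choice of extension. Let
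\[
E^*=\{p\in E:F(\rho_n(p),p)=0\}.
\]
On $E^*$, $\rho_n$ is the largest real root.

\begin{theorem}\label{true}
Let $k\ge2$ and $M\ge26(k+1)$ be integers with $kM<n$. For all large $N$, every $g\in\mathcal R_N$ with $|g|\le N$ on $E$ satisfies
\[
\sup_{E^*}|g-\rho_n|\ge c_0N^{-\gamma^*},\qquad\gamma^*=\frac k{2k-2}+\frac{13(k+1)}M .
\]
In particular, as $n\to\infty$, no bounded function on $E$ that agrees with the largest real root on $E^*$ can be approximated uniformly from $\mathcal R_N$ with order above $\frac12+O(n^{-1/3})$.
\end{theorem}

\begin{proof}
Put $\epsilon=N^{-13}$ and $z_0=1$. For $z\in[-1,1]^k$ let
\[
G_z(y)=\sum_{j=0}^k\epsilon^{j(j+1)/2}z_jy^{k-j}.
\]
Call $z$ \emph{good} if all $|z_j|\ge N^{-6}$. For good $z$, the numbers $\eta_j=-\epsilon^jz_j/z_{j-1}$ satisfy $|\eta_{j+1}/\eta_j|\le1/N$. For $y$ between $\eta_j/2$ and $2\eta_j$, the quotient of $G_z(y)$ by its term of index $j-1$ is $1-\eta_j/y+O(1/N)$, which changes sign. So $G_z$ has $k$ real roots $y_j$, with $y_j/\eta_j\in(1/2,2)$. They satisfy $|y_j|>\epsilon^{k+1}$, and they are all negative exactly when all $z_j$ are positive.

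Let $t_1=\epsilon^{(k+1)/M}$. For $t\in\{0,t_1\}$ define $p^t(z)$ by
\[
F(x,p^t(z))=x^{n-1-kM}(x-t)\,G_z(x^M).
\]
The map $p^t$ is affine, and for large $N$ it sends $[-1,1]^k$ into $E$. For good $z$, the number $c=\max\{t,(y_1)_+^{1/M},\dots,(y_k)_+^{1/M}\}$ is a root. Each factor $x$, $x-t$, $x^M-y_j$ has nonnegative Taylor coefficients at $c$, so $V=0$ to the right of $c$. Hence $\rho_n(p^t(z))=c$ and $p^t(z)\in E^*$. It follows that
\[
\rho_n(p^{t_1}(z))-\rho_n(p^0(z))=t_1f(z),\qquad f(z)=\prod_{j=1}^kH(z_j).
\]

The function $\tilde g=(g\circ p^{t_1}-g\circ p^0)/t_1$ is a sum of $2N$ ridge functions of $z$. The points that are not good have measure at most $CN^{-6}$, so
\[
\|f-\tilde g\|_{L^2([-1,1]^k)}\le Ct_1^{-1}\Big(\sup_{E^*}|g-\rho_n|+N^{-2}\Big).
\]
On the open positive orthant, $\hat f(w)=\prod_j(iw_j)^{-1}$. Lemma~\ref{ridge} with $d=s=k$ and $\phi=0$ bounds the left side below by $c_0N^{-k/(2k-2)}$. Since $\gamma^*\le3/2$, the term $N^{-2}$ can be absorbed. For the last assertion take $k=\lfloor n^{1/3}\rfloor$ and $M=\lfloor(n-1)/k\rfloor$.
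\end{proof}

\subsection{The bifurcation set}
The estimate for the bifurcation point in \cite{HZ} assumes a transversality condition, and its proof differentiates the branch at that point. For \eqref{poly} neither is needed.

\begin{theorem}\label{bif}
Run Algorithm~\ref{alg} with the network of Theorem~\ref{upper} and $\eta=C_1\varepsilon_N$, where $C_1$ is a large constant. Then $\Sigma\cap E\subset\Sigma_N$, and $\dist(p,\Sigma)\le C\varepsilon_N$ for every $p\in\Sigma_N$.
\end{theorem}

\begin{proof}
The outputs are bounded on $E$, uniformly in $N$. If $p\in\Sigma\cap E$, some output is within $\varepsilon_N$ of a common zero of $F$ and $F_x$, so $f_2(p)\le C\varepsilon_N^2$. Conversely, let $p\in\Sigma_N$ and let $u$ be an output attaining the minimum in \eqref{f2}. The monic polynomial
\[
F(x,p)-F(u,p)-F_x(u,p)(x-u)
\]
has a multiple root at $u$, and its coefficients differ from $p$ by at most $C\sqrt{f_2(p)}$.
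\end{proof}

\section{Examples}

\subsection{The quadratic and the cubic}
For $n=2$ we have $\rho_1+\rho_2=-p_1$ and
\[
\rho_2-\rho_1=\sqrt{(p_1^2-4p_0)_+}=\int_{-T}^TH(-c^2-cp_1-p_0)\,dc .
\]
Take a Riemann sum with step $h$, and replace $H$ by a ramp of width $h^2$. The set $\{F<0\}$ is an interval, and $\{|F|\le h^2\}$ lies within distance $h$ of the complex roots, so the error is $O(h)$. Together with Theorem~\ref{lower}, this shows that the best ReLU error is of exact order $1/N$, with no logarithm. The ramps lie along tangent lines of the discriminant parabola.

For the cubic, including its curve of triple roots, the order is $3/4$. Table~\ref{tab} compares the orders.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|}\hline
Degree $n$ & 2 & 3 & 4 & 10 & $\to\infty$\\\hline
Bound of \cite{HZ}, fixed depth $\ge29$ & $1/2$ & $2/9$ & $1/8$ & $1/50$ & $0$\\\hline
Optimal order, one hidden layer & $1$ & $3/4$ & $2/3$ & $5/9$ & $1/2$\\\hline
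\end{tabular}
\caption{Convergence orders in the width for the virtual roots of \eqref{poly}.}\label{tab}
\end{table}

\subsection{Many parameters}
Suppose the coefficients of \eqref{poly} are affine functions of a parameter in a bounded subset of $\R^d$. The affine map is absorbed into the hidden layer, so Theorem~\ref{upper} holds with the same order for every $d$.

Affine dependence is essential. Write $p=(p_1,p')\in\R^d$ with $d\ge2$, and consider the single fold
\[
x^2-p_1+|p'|^2=0 .
\]
Near $p=0$ its largest virtual root is $f(p)=\varphi(p_1-|p'|^2)$, where $\varphi(t)$ is $t_+^{1/2}$ times a smooth cutoff. For $w_1>0$, Fresnel's integral gives
\[
\hat f(w)=\hat\varphi(w_1)\Big(\frac\pi{iw_1}\Big)^{\frac{d-1}2}e^{i|w'|^2/(4w_1)},\qquad
\hat\varphi(w_1)\sim\Gamma(3/2)(iw_1)^{-3/2}\quad(w_1\to\infty).
\]
Lemma~\ref{ridge} applies near $v=(1,0)$ with $s=d/2+1$. So every one-hidden-layer network has $L^2$ error at least $c_0N^{-1/(d-1)}$ near the origin, and the order tends to zero as $d$ grows.

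\section{Conclusion}
We have determined, up to logarithmic factors, the width that one hidden layer needs to approximate the virtual roots of the general polynomial. It is $\varepsilon^{-2+2/n}$, and this width suffices to find all real roots and the bifurcation set within $\varepsilon$. The order stays above $1/2$ because the position of a virtual root relative to a point is decided by the signs of $n$ affine functions of the coefficients.

Several questions remain. We have not found the optimal power of the logarithm for $n\ge3$, or the dependence of the constants on $n$. If the error is measured only on polynomials whose roots are all real, Theorem~\ref{upper} still applies but our lower bounds do not, and the optimal order may be larger. Finally, we do not know whether a practical training method attains the optimal order.

\end{document}
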